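\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Geometric Ergodicity \& Its Decidability for Conjugate Gibbs Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geometric ergodicity of Gibbs samplers is usually proved one model at a time, by finding a drift function. We give a necessary and sufficient condition for a general class of samplers with Normal, Gamma and Wishart full conditionals. The class contains the conjugate hierarchical linear models under any blocking of their Normal effects, and multilinear models under single-site updating. Our main results are threefold. First, geometric ergodicity fails exactly when the target can be recentered and rescaled, one component at a time, towards a limit at infinity that is proper modulo its symmetries. Second, this condition is decidable: an algorithm reads the coefficients of the model and determines whether the sampler is geometrically ergodic. Third, no such algorithm exists for general semialgebraic densities, even with two components. We illustrate the criterion with bilinear Normal models and with an exact description of the geometrically ergodic blockings of the Bayesian general linear model.
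\end{abstract}

\section{Introduction}

Markov chain Monte Carlo owes much of its place in Bayesian statistics to conditional conjugacy. Let $\varpi$ be a distribution on $\X=\X_1\times\cdots\times\X_d$, $d\ge2$. The {\it Gibbs sampler} (GS) explores $\varpi$ by redrawing one component at a time from its full conditional distribution. In many hierarchical models these conditionals are Normal, Gamma or Wishart, and software can derive the sampler automatically. Justifying its output is harder. A GS with Markov kernel $P$ is {\it geometrically ergodic} if, for some $t<1$ and some finite function $M$,
\[
\|P^n(x,\cdot)-\varpi\|\le M(x)t^n\qquad\text{for all $n$ and $\varpi$-almost every $x$,}
\]
where $\|\cdot\|$ is total variation distance. This property is the usual basis for central limit theorems and Monte Carlo standard errors (Jones, 2004).

Johnson and Burbank (2012) studied it for $d=2$ and pursued two themes. The first was the comparison of scanning strategies, which has since been developed by Qin and Jones (2022), Chlebicka et al.\ (2025) and Mak and Hobert (2026). The second was the search for conditions that are both general and checkable. Their proposal was to find functions $f$ and $g$ with
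\[
E[f(X)\mid y]\le jg(y)+k,\qquad E[g(Y)\mid x]\le mf(x)+n,\qquad jm<1,
\]
where $g$ has compact sublevel sets. Such functions must be guessed, and a failure to find them proves nothing. The literature has therefore continued to treat models individually, mostly through sufficient conditions. See Hobert and Geyer (1998), Johnson and Jones (2010), Rom\'an and Hobert (2012), Hamura (2025) and de la Cruz and Humeniy (2026).

The standard characterizations by drift, conductance or spectral gap do not remove the difficulty, since they quantify over all functions or all sets. Explicit characterizations are known for special families, such as the discrete bivariate targets of Tan et al.\ (2013). Closest to our work is that of Papaspiliopoulos and Roberts (2008). They classify samplers for a linear hierarchical model by the tails of its errors, and they trace slow convergence to random walk behavior far from the mode.

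Our goal is to settle the second theme for a class that contains the standard Normal--Gamma--Wishart models. We show that there is only one obstruction to geometric ergodicity in this class: somewhere at infinity, the target looks like a proper distribution expanded by unidentified parameters with a Haar prior. The candidates for this obstruction form a finite-dimensional set, and we use that fact to prove that geometric ergodicity is decidable. We also prove that it is undecidable for semialgebraic targets without conjugacy. To our knowledge, no such criterion or decision procedure was previously available.

We borrow several ideas. Reading spectral information from limits at infinity is the method of limit operators (Rabinovich et al., 2004). We study the model as seen from a random state, as in the theory of unimodular random graphs (Aldous and Lyons, 2007). The role of the symmetry group parallels that in Soardi and Woess (1990). Undecidability of stability is known for constrained random walks (Gamarnik, 2002), and Blondel et al.\ (2001) derive it for piecewise affine systems from the mortality problem for Turing machines.

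Section \ref{sec:bg} describes the samplers. Section \ref{sec:main} states the main results and Section \ref{sec:ex} applies them. The proofs are in the appendix.

\section{Background}\label{sec:bg}

\subsection{The Conjugate Gibbs Sampler}

Each component has one of two types. A {\it Normal component} takes values in $\X_i=\R^{p_i}$, and $\mu_i$ is Lebesgue measure. A {\it Wishart component} takes values in the cone $\X_i$ of $p_i\times p_i$ positive definite matrices, and
\[
\mu_i(dx_i)=\det(x_i)^{a_i-(p_i+1)/2}\,dx_i
\]
for a fixed {\it shape} $a_i>(p_i-1)/2$. Gamma components are the case $p_i=1$. Put $\mu=\mu_1\times\cdots\times\mu_d$. A {\it potential} is a polynomial $H$ on $\X$ that has
\begin{enumerate}
\item[(i)] degree at most two in each Normal component and at most one in each Wishart component; and
\item[(ii)] total degree at most two in any pair of Normal components that are both multivariate.
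\end{enumerate}
We identify potentials that differ by a constant. They then form a finite-dimensional vector space $\cP$. To $H$ we attach the measure $m_H=e^{-H}\mu$, whose normalization will not matter.

For a Normal component, let $J_i=J_i^H$ be the Hessian of $H$ in $x_i$. For a Wishart component, let $J_i$ be the symmetric matrix for which $H-\tr(J_ix_i)$ is free of $x_i$. In both cases $J_i$ is a function of the other components $x_{-i}$. If $J_i$ is positive definite, the $i$th full conditional of $m_H$ is a proper Normal or Wishart distribution. Let
\[
\X_H=\{x\in\X: J_i(x)\succ0\text{ for all }i\}.
\]
We call $H$ {\it admissible} if $\X_H$ has full $\mu$-measure. Equivalently, every $J_i$ is positive semidefinite throughout $\X$, and $\X_H$ is nonempty. An admissible $H$ has Gibbs updates $P_i=P_i^H$ on $\X_H$ even when $m_H$ is infinite, as in Hobert and Casella (1996).

We say that {\it Assumption $\mathcal C$} holds if $H$ is admissible, $m_H$ is finite, and $\varpi=m_H/m_H(\X)$.

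Condition (i) expresses conjugacy. Condition (ii) is a real restriction, but it is automatic in two broad settings. The first is when the Normal components are jointly Normal given the Wishart components, however they are blocked. This covers linear mixed models with unstructured covariances, Student errors with known degrees of freedom, and horseshoe priors written with auxiliary Gamma variables. The second is when Normal components are updated one coordinate at a time. This covers single-site samplers for conjugate factor, tensor and errors-in-variables models. Improper priors are allowed in both.

As in Johnson and Burbank (2012), we consider three kinds of {\it scan}. A composition scan (CGS) has kernel $P_{\sigma(1)}\cdots P_{\sigma(d)}$ for a permutation $\sigma$. A random sequence scan (RQGS) is a mixture of such kernels. A random scan (RSGS) has kernel $\sum_iw_iP_i$ with positive selection probabilities $w_i$.

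\subsection{Establishing and Refuting Geometric Ergodicity}

For a possibly infinite target measure $m$ and a set with $0<m(A)<\infty$, define
\[
\partial(A)=\sum_{i=1}^d\int_AP_i(x,A^c)\,m(dx),\qquad \Phi(A)=\frac{\partial(A)}{m(A)}.
\]
We write $\Phi_H$ when $m=m_H$. The GS for $\varpi$ has a {\it spectral gap} if $d^{-1}\sum_iP_i$ has norm less than one on the mean-zero functions in $L^2(\varpi)$. The next statement combines Lawler and Sokal (1988), Theorem 3.1 of Chlebicka et al.\ (2025), and Theorem 1.3 of Kontoyiannis and Meyn (2012).

\begin{proposition}\label{prop:known}
The GS has a spectral gap if and only if $\inf\{\Phi(A):0<\varpi(A)\le1/2\}>0$. In that case every scan has norm less than one on mean-zero functions, and every irreducible and aperiodic scan is geometrically ergodic.
\end{proposition}

To refute geometric ergodicity we use the following lemma, which does not require conjugacy.

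\begin{lemma}\label{lem:neck}
Suppose there are sets with $0<\varpi(A_n)\to0$ and $\Phi(A_n)\to0$. Then no irreducible and aperiodic scan is geometrically ergodic.
\end{lemma}

\section{Geometric Ergodicity of the Conjugate Gibbs Sampler}\label{sec:main}

We address three questions. (Q1) What can prevent a conjugate GS from being geometrically ergodic? (Q2) Can the presence of this obstruction always be determined from the model? (Q3) Could such a procedure exist without conjugacy?

\subsection{A Necessary and Sufficient Condition}

Let $G_i$ be the group of maps $u\mapsto c+Lu$ for a Normal component, or $u\mapsto LuL^T$ for a Wishart component. Here $L$ is lower triangular with positive diagonal. Then $G=G_1\times\cdots\times G_d$ is a solvable Lie group acting on $\X$. If $H\in\cP$ and $g\in G$, then $H\circ g\in\cP$. Since $g$ multiplies $\mu$ by a constant, it carries the GS for $H\circ g$ to the GS for $H$. Thus $H\circ g$ describes the same sampler in different units. New samplers appear in the limit.

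\begin{definition}
A {\it degeneration} of $H$ is an admissible potential $F=\lim_nH\circ g_n$, where the sequence $g_n$ leaves every compact subset of $G$.
\end{definition}

The {\it symmetry group} of an admissible $F$ is $\Gamma_F=\{g\in G:F\circ g=F\text{ in }\cP\}$. Any closed subgroup $\Gamma$ of $\Gamma_F$ acts freely on $\X_F$ and has a Borel {\it section} $S\subseteq\X_F$. This means that $(\gamma,u)\mapsto\gamma u$ is a Borel isomorphism from $\Gamma\times S$ onto $\X_F$; see Section \ref{sec:prelim}.

\begin{definition}
The potential $F$ is {\it proper modulo $\Gamma$} if, in the coordinates $(\gamma,u)$, the measure $m_F$ is the product of right Haar measure on $\Gamma$ and a finite measure on $S$. A {\it trap} of $H$ is a degeneration $F$ that is proper modulo some closed subgroup of $\Gamma_F$.
\end{definition}

Changing the section multiplies $\gamma$ on the right by a function of $u$, so the definition does not depend on $S$. Statistically, $u$ is the identified part of the model and has a proper distribution. The parameter $\gamma$ is unidentified and has a Haar prior, much as in parameter expansion (Liu and Wu, 1999). Our main result answers (Q1).

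\begin{theorem}\label{thm:main}
Under Assumption $\mathcal C$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some CGS, RQGS or RSGS is geometrically ergodic.
\item[(b)] The GS has a spectral gap and every scan is geometrically ergodic.
\item[(c)] $H$ has no trap.
\item[(d)] No degeneration $F$ of $H$ is proper modulo its full symmetry group $\Gamma_F$.
\end{enumerate}
\end{theorem}

Condition (c) is convenient for refuting geometric ergodicity, and (d) for proving it. It is natural that a trap slows the sampler, since near a trap the unidentified parameter has no restoring force. The substance of the theorem is that nothing else can go wrong. Bottleneck sets may be arbitrarily complicated and spread over many scales, yet their existence always forces a single polynomial limit of this special form.

\subsection{Deciding Geometric Ergodicity}

A set is {\it semialgebraic} if it is defined by finitely many polynomial equations and inequalities, combined by Boolean operations. A function is semialgebraic if its graph is. Condition (d) involves integrals and exponentials, but we show that it can be rewritten in semialgebraic terms. This answers (Q2).

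\begin{theorem}\label{thm:dec}
There is an algorithm whose input is the list of component types and dimensions, rational shapes $a_i$, and a potential $H$ with rational coefficients. It halts on every input and decides whether Assumption $\mathcal C$ holds. When it does, the algorithm decides whether the GS is geometrically ergodic.
\end{theorem}

The algorithm uses quantifier elimination, so it is not practical for large models, and it does not compute a convergence rate. In examples it is easier to apply Theorem \ref{thm:main} by hand.

One might suspect that any target with a finite algebraic description could be handled in the same way. The answer to (Q3) shows otherwise.

\begin{theorem}\label{thm:undec}
Consider two-component Gibbs samplers on $(0,1)^3\times(0,1)^3$ whose unnormalized Lebesgue density is semialgebraic with rational coefficients. No algorithm decides geometric ergodicity from a formula for the density. This remains true if the density is promised to be integrable and the sampler to be irreducible and aperiodic.
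\end{theorem}

Conjugate samplers that violate (ii) lie between Theorems \ref{thm:dec} and \ref{thm:undec}, and we do not settle their decidability. Theorem \ref{thm:main} still gives a sufficient condition for them, because a spectral gap for the single-site GS passes to every blocked version (Mak and Hobert, 2026, Theorem 4.1).

\section{Examples}\label{sec:ex}

We extend both examples of Johnson and Burbank (2012).

\subsection{Normal-Normal Models}

A nondegenerate multivariate Normal target has no degenerations. Indeed, convergence of $H\circ g_n$ to an admissible limit bounds the matrices in $g_n$, their inverses, and then the translations. Its GS is therefore geometrically ergodic, as is well known.

Normal conditionals alone are not enough. For $x\in\R$ and $y\in\R^3$, let
\[
H(x,y)=(x-y_1)^2+(1+x^2)(y_2^2+y_3^2).
\]
Both conditionals are Normal, and the target is proper with a Cauchy marginal for $x$. Add $R$ to $x$ and $y_1$, divide $y_2$ and $y_3$ by $R$, and let $R\to\infty$. The limit is $F=(x-y_1)^2+y_2^2+y_3^2$, which is proper modulo simultaneous translation of $x$ and $y_1$. Hence no scan is geometrically ergodic.

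In contrast, a bilinear mean with Normal priors never produces a trap.

\begin{proposition}\label{prop:bilinear}
Let $z=(x,y)\in\R^p\times\R^q$ and $H(z)=|z|^2/2+\sum_{l=1}^Nh_l(x,y)^2$, where each $h_l$ is affine in $x$ and affine in $y$. Then the GS is geometrically ergodic under every blocking of the coordinates and every scan.
\end{proposition}

This includes Bayesian matrix factorization with Normal priors and fixed variances, for any rank, any data and any pattern of missing entries.

\subsection{A Bayesian General Linear Model}

Collect the fixed and random effects in $\xi\in\R^p$, and let $\lambda_1,\dots,\lambda_k$ be Gamma components with shapes $a_1,\dots,a_k$. Consider
\begin{equation}\label{eq:glm}
H(\xi,\lambda)=q_0(\xi)+\sum_{j=1}^k\lambda_jq_j(\xi),\qquad q_j(\xi)=b_j+\tfrac12|D_j\xi-c_j|^2 .
\end{equation}
Assume that $\bigcap_{j=0}^k\ker D_j=\{0\}$, and that $b_j>0$ and $a_j>\rank(D_j)/2$ for $j\ge1$. The last two conditions hold whenever the precisions have proper Gamma priors. We split $\xi$ into Normal components by an arbitrary partition of its coordinates, written $\R^p=E_1\oplus\cdots\oplus E_r$. A subspace $N$ {\it splits} if $N=\bigoplus_i(N\cap E_i)$.

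\begin{proposition}\label{prop:glm}
The target \eqref{eq:glm} is proper. Its GS is geometrically ergodic if and only if
\[
N_T=\ker D_0\cap\bigcap_{j\in T}\ker D_j
\]
splits for every $T\subseteq\{1,\dots,k\}$.
\end{proposition}

The answer depends on the design and the blocking, but not on the responses or the Gamma hyperparameters. Consider the model $Y=X\beta+Zu+e$ of Johnson and Burbank, where $X$ and $Z=I_K\otimes1_M$ have full column rank. Here $D_0\xi=\beta$, $D_1\xi=X\beta+Zu$ and $D_2\xi=u$. Each $N_T$ is $\{\beta=0\}$ or $\{0\}$. So every blocking is geometrically ergodic, and their assumption $X^TZ=0$ is not needed.

Two small changes reverse the conclusion. Suppose that $\beta$ has a flat prior, so $D_0=0$, and that $X$ contains an intercept. Then $N_{\{1\}}$ contains the direction that raises the intercept and lowers every random effect. No GS that updates $\beta$ and $u$ separately is geometrically ergodic. Alternatively, keep all priors proper and add a second, crossed set of random intercepts. Then $N_{\{1\}}$ contains the direction that raises one set and lowers the other. No GS that updates the two sets separately is geometrically ergodic.

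\section{Appendix}

\subsection{Preliminaries}\label{sec:prelim}

Let $o\in\X$ have Normal components $0$ and Wishart components $I$. When a representative of a potential is needed, we take the one that vanishes at $o$.

\paragraph{Sweeps.} Let $H$ be admissible and $x\in\X_H$. For each $i$, the polynomial $y\mapsto\prod_j\det J_j(y_1,\dots,y_i,x_{i+1},\dots,x_d)$ is nonzero at $y=x$, hence almost everywhere. So the updates stay in $\X_H$ almost surely, and the sweep $P_1\cdots P_d(x,\cdot)$ has a $\mu$-density $k^H(x,y)$ that is positive for almost every $y$. If $x_n\to x$, then $k^H(x_n,y)\to k^H(x,y)$ for almost every $y$. By Scheff\'e's lemma, the sweep is continuous on $\X_H$ in total variation. The same holds for any order of updates. In particular, all scans are irreducible and aperiodic under Assumption $\mathcal C$.

\paragraph{Frames.} Let $\cN$ be the set of admissible $F$ such that $o\in\X_F$ and $J_i^F(o)=I$ for every Normal component. Positive semidefiniteness on $\X$ is a closed condition. So $\cN$ is locally compact, and a bounded subset is relatively compact in $\cN$ if the eigenvalues of its matrices $J_i^F(o)$ are bounded away from zero.

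For $x\in\X_H$ there is a unique $g_x=g_x^H\in G$, the {\it frame} at $x$, with $g_xo=x$ and $H\circ g_x\in\cN$. Its $i$th matrix $L$ is the Cholesky factor of $J_i(x)^{-1}$ for a Normal component, and of $x_i$ for a Wishart component. The frame is continuous in $(H,x)$, and uniqueness gives
\begin{equation}\label{eq:equiv}
g^H_{gx}=g\,g_x^{H\circ g}\qquad(g\in G).
\end{equation}
In particular, $g_{\gamma x}=\gamma g_x$ for $\gamma\in\Gamma_H$. So a closed subgroup $\Gamma\subseteq\Gamma_H$ acts freely. The points whose frames lie in a Borel set of representatives for the cosets $\Gamma g$ form a section.

\begin{lemma}\label{lem:escape}
Let $F=\lim H\circ g_n$ be a degeneration of an admissible $H$, and let $A\subset\X_F$ and $C\subset\X_H$ be compact. Then $g_nA\subseteq\X_H\setminus C$ for all large $n$.
\end{lemma}
\begin{proof}
By continuity, $A\subseteq\X_{H\circ g_n}$ for large $n$. If the claim fails, then along a subsequence $x_n\to x\in A$ and $g_nx_n\to y\in C$. By \eqref{eq:equiv}, $g_n\to g_y^H(g_x^F)^{-1}$, a contradiction.
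\end{proof}

\begin{lemma}\label{lem:anti}
Let $\rho$ be a finite, absolutely continuous measure on a Euclidean space. As $\delta\to0$, we have $\rho(|q|\le\delta\|q\|)\to0$ uniformly over the nonzero elements $q$ of any finite-dimensional normed space of polynomials.
\end{lemma}
\begin{proof}
The unit sphere is compact. If $\|q_n\|=1$, $q_n\to q$ and $\delta_n\to0$, then $\limsup_n\{|q_n|\le\delta_n\}$ lies in the null set $\{q=0\}$.
\end{proof}

The next lemma is the key use of conjugacy. It says that, seen from a nearly stationary state, all coefficients of the model are of order one.

\begin{lemma}\label{lem:tight}
Let $H$ be admissible, and let $\rho_n$ be probability measures on $\X_H$ with $\|\rho_nP_i-\rho_n\|\to0$ for every $i$. Then the laws of $F=H\circ g_x$, with $x\sim\rho_n$, are tight in $\cN$.
\end{lemma}
\begin{proof}
Tightness of a sequence is unaffected by perturbations that vanish in total variation. So in each step we may replace $\rho_n$ by $\rho_nP_i$, for whichever $i$ is convenient.

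{\it Step 1.} Let $x\sim\rho_nP_i$ and $x'\sim P_i(x,\cdot)$. Given $x_{-i}$, the values $x_i$ and $x_i'$ are independent draws from the full conditional. That conditional is the image of the standard Normal or Wishart distribution under an element of $G_i$. Hence the following have laws that do not depend on $n$: the restriction of $F$ to $\{u:u_{-i}=o_{-i}\}$, the $i$th factor of $g_x^{-1}g_{x'}$, and $H(x')-H(x)$. In particular, $J_i^F(o)$ is tight in the positive definite cone.

{\it Step 2.} We show that $g_x^{-1}g_{x'}$ is tight in $G$. Put $u=g_x^{-1}x'$. Then $u_{-i}=o_{-i}$, and $u_i$ is tight by Step 1. For a Wishart component $j\ne i$, the $j$th factor of $g_x^{-1}g_{x'}$ is the identity. For a Normal component $j\neq i$, it is a linear map $K$ with $(KK^T)^{-1}=J_j^F(u)$. Exchanging $x$ and $x'$ inverts $K$ and preserves their joint law. It therefore suffices to bound $J_j^F(u)$ in probability. We regard $J_j^F$ as a function of $u_i$. It is positive semidefinite and equals $I$ at $o_i$.

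If component $i$ is Wishart, then $J_j^F$ is affine. With $\eps=(2+\|u_i\|)^{-1}$ we can write $I=\eps u_i+(1-\eps)v$ for some $v\succ0$. Hence $J_j^F(u_i)\preceq I/\eps$.

If component $i$ is Normal, then $J_j^F$ is quadratic, and
\[
J_j^F(u_i)\preceq J_j^F(u_i)+J_j^F(-u_i)=2I+D[u_i,u_i],\qquad D=\nabla_i^2\nabla_j^2F(o).
\]
If $p_i,p_j\ge2$, then $D=0$ by condition (ii). Otherwise write $\{i,j\}=\{k,l\}$ with $p_k=1$. Since $D$ depends on $x$ alone, we may take $x\sim\rho_nP_l$. Given $x_{-l}$, the standardized value $\zeta$ of $x_l$ is standard Normal, and $J_k^H(x)=q(\zeta)$ for a nonzero polynomial $q$ of degree at most two. Then $D=\nabla^2q/q(\zeta)$, which is tight by Lemma \ref{lem:anti}.

{\it Step 3.} Run one sweep $x=x^0,x^1,\dots,x^d$. The law of each $x^i$ is within $o(1)$ of $\rho_n$, so Steps 1 and 2 apply to every update. Hence all the elements $g_x^{-1}g_{x^i}$ are tight. So are $u=g_x^{-1}x^d$ and $F(u)=H(x^d)-H(x)$.

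Given $x$, the point $u$ has density $k^F(o,\cdot)$. The value $k^F(o,u)$ is a product of $d$ conditional densities. In the frame at $x^{i-1}$, the $i$th of these densities has a tight supremum by Step 1. Passing to the frame at $x$ multiplies it by a tight factor. So $k^F(o,u)$ is tight.

Given $\delta>0$, choose a compact $E\subset\X$ and a constant $C$ such that, for all $n$, the event
\[
\{u\in E,\ |F(u)|\le C,\ k^F(o,u)\le C\}
\]
has probability at least $1-\delta$. With probability at least $1-2\delta$, its conditional probability given $x$ is at least $1/2$. For such $x$,
\[
\mu\{v\in E:|F(v)|\le C\}\ge 1/(2C).
\]
Lemma \ref{lem:anti} now bounds $\|F\|$ by a constant depending only on $E$ and $C$. Together with Step 1, this proves tightness in $\cN$.
\end{proof}

\paragraph{Semialgebraic sets.} We use the following standard facts (van den Dries, 1998; Basu et al., 2006).
\begin{itemize}
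\item Sets defined by first-order formulas over the ordered field $\R$ are semialgebraic. The truth of a first-order sentence with rational coefficients is decidable (Tarski's theorem).
\item Semialgebraic families have cell decompositions, and semialgebraic equivalence relations have semialgebraic sets of representatives. Both are computable, uniformly in parameters. The members of a family have boundedly many connected components.
\item For nonempty semialgebraic $Z$, we have $\dim(\overline Z\setminus Z)<\dim Z$. A semialgebraic set is null exactly when it has empty interior. Semialgebraic functions are $C^1$ off a set of lower dimension.
\item A semialgebraic function of one variable has a Puiseux expansion at infinity. Only finitely many leading exponents occur in a semialgebraic family.
\end{itemize}
We call a set or function {\it effective} if a first-order formula for it, with rational coefficients, can be computed from the input.

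The next lemma is an effective relative of the results of Comte et al.\ (2000) on volumes in families.

\begin{lemma}\label{lem:int}
Let $w\ge0$ and $h$ be effective functions of $(\theta,z)$. Then the set of real parameters $\theta$ for which $\int we^{-h}\,dz<\infty$ is effective. For each such $\theta$, the function $h$ is essentially bounded below on $\{w>0\}$.
\end{lemma}
\begin{proof}
We first study the volume of an effective family $Z_\theta\subseteq\R^n$. For $R\ge2$, let $f_0$ be the indicator of $Z_\theta\cap\{R\le|z|_\infty\le2R\}$. Define $f_{j+1}(z_1,\dots,z_{n-j-1})$ as the supremum of $\ell y$ over $\ell,y\ge0$ such that $f_j\ge y$ on some interval of length $\ell$ in the variable $z_{n-j}$. Each $f_j$ is effective, is at most $(4R)^j$, and vanishes outside $[-2R,2R]^{n-j}$.

On a line, $\{f_j\ge y\}$ has at most $N$ components, where $N$ is independent of all parameters. Its length is thus at most $Nf_{j+1}/y$. Integrating over $y$ gives, for $0<\eta<1$,
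\[
f_{j+1}\le\int f_j\,dz_{n-j}\le4R\eta+N\log\big((4R)^n/\eta\big)f_{j+1}.
\]
Take $\eta=R^{-n-1}$ and integrate out the remaining variables in turn. The effective function $v(\theta,R)=f_n$ satisfies
\[
v\le\int f_0\,dz\le C(\log R)^n(v+R^{-1}).
\]
If $v(\theta,R)\not\to0$ as $R\to\infty$, then $Z_\theta$ has infinite volume. If $v(\theta,R)\to0$, then $v\le R^{-\kappa}$ for $R\ge R_0(\theta)$. Here $\kappa\in(0,1)$ can be chosen independent of $\theta$, and $R_0\ge2$ can be chosen semialgebraic. Summing over dyadic shells bounds the volume by $C'R_0(\theta)^n$. So finiteness of the volume is an effective condition, and finite volumes have a semialgebraic upper bound.

Apply this to $Z_{\theta,s}=\{(z,y):0<y<w,\ h\le s\}$, whose volume $V(s)$ is nondecreasing in $s$. We have $\int we^{-h}dz=\int e^{-s}V(s)\,ds$. We claim this is finite exactly when $V(s)<\infty$ for all $s$ and $V(s)=0$ for some $s$.

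These conditions suffice, because $V$ then grows at most polynomially. The first is clearly necessary. If the second fails, every $Z_{\theta,s}$ contains a ball whose radius is a positive semialgebraic function of $s$. Then $V(s)\ge|s|^{-C''}$ as $s\to-\infty$, and the integral diverges. Both conditions are effective, and the second gives the lower bound on $h$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:neck}}

We first prune the sets, as one prunes vertices of low degree from a graph. For a set $A$, write $r_i=P_i(\cdot,A)$, so that $\partial(A)=\sum_i\int r_i(1-r_i)\,d\varpi$. Put
\[
\psi(r)=\min\Big\{r,\frac{1-r}{2d-1}\Big\},\qquad\Psi(A)=\sum_i\int\psi(r_i)\,d\varpi .
\]
Then $\partial(A)/(2d)\le\Psi(A)\le2\partial(A)$.

Delete from $A$ the set $D=A\cap\{r_i\le1/(2d)\}$. The $i$th term of $\Psi$ falls by $\varpi(D)$, and each other term rises by at most $\varpi(D)/(2d-1)$. So $\Psi$ falls by at least $\varpi(D)/2$. Repeat this indefinitely, cycling through $i$. The limiting set $A'$ satisfies $\varpi(A\setminus A')\le2\Psi(A)$ and $\Psi(A')\le\Psi(A)$. Moreover, $P_i(\cdot,A')\ge1/(2d)$ on $A'$ for all $i$. We may therefore assume that each $A_n$ has this last property.

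Fix $A=A_n$, and start from $\varpi_A=\varpi(\cdot\mid A)$. The restricted kernels $P_i(x,\cdot\cap A)/r_i(x)$ preserve $\varpi_A$. Let $E^A$ denote expectation under them. For any sequence of updates $i_1,\dots,i_L$, the probability that the original sampler stays in $A$ is
\begin{equation}\label{eq:stay}
E^A\prod_{l=1}^Lr_{i_l}(X_{l-1})\ge\exp\Big(\sum_{l=1}^L\int\log r_{i_l}\,d\varpi_A\Big)\ge e^{-2dL\Phi(A)}.
\end{equation}
Here we used Jensen's inequality and $-\log r\le2d(1-r)$ for $r\ge1/(2d)$.

Suppose a scan $P$ is geometrically ergodic. By Proposition 2.1 of Roberts and Rosenthal (1997), it is $V$-uniformly ergodic for some $V\ge1$ with $\varpi(V)<\infty$. So there is an integer $s$ with $|P^sf-\varpi(f)|\le V/4$ whenever $|f|\le V$. For large $n$ we have $\varpi(V1_A)\le1/4$, and hence $P^s(V1_A)\le V/2$. The probability of staying in $A$ for $Ks$ iterations is then at most $2^{-K}\varpi_A(V)$.

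An iteration has at most $d$ updates, chosen independently of the state. By \eqref{eq:stay}, the same probability is at least $\exp(-2d^2Ks\Phi(A))$. Letting $K\to\infty$ gives $\Phi(A_n)\ge\log2/(2d^2s)$ for all large $n$, a contradiction.

\subsection{Proof of Theorem \ref{thm:main}}

The implications (b)$\Rightarrow$(a) and (c)$\Rightarrow$(d) are immediate.

\paragraph{Proof that (a) implies (c).} Suppose that the degeneration $F=\lim H\circ g_n$ is proper modulo $\Gamma$, so $m_F=d\gamma\otimes\nu$ on $\Gamma\times S$ with $\nu$ finite. The group $\Gamma$ is solvable, hence amenable. So there are compact sets $E_k\subseteq\Gamma$ of positive right Haar measure $|E_k|$ such that $|E_k\setminus E_kc^{-1}|/|E_k|\to0$ for every $c\in\Gamma$.

The updates for $F$ commute with $\Gamma$. If an update takes $u\in S$ to $cu'$, with $c\in\Gamma$ and $u'\in S$, it takes $\gamma u$ to $\gamma cu'$. Therefore
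\[
\Phi_F(E_kS)=\sum_i\int_S\frac{\nu(du)}{\nu(S)}\int P_i^F\big(u,d(cu')\big)\frac{|E_k\setminus E_kc^{-1}|}{|E_k|}\longrightarrow0
\]
by dominated convergence.

Deleting a set $D$ from a set increases $\partial$ by at most $d\,m_F(D)$. So, by inner regularity, for each $\eps>0$ there is a compact $A\subset\X_F$ with $\Phi_F(A)<\eps$. The densities and full conditional densities of $H\circ g_n$ converge uniformly on $A$ to those of $F$. Hence
\[
\Phi_H(g_nA)=\Phi_{H\circ g_n}(A)\longrightarrow\Phi_F(A)<\eps .
\]
By Lemma \ref{lem:escape}, $\varpi(g_nA)\to0$. Since $\eps$ was arbitrary, Lemma \ref{lem:neck} shows that (a) fails.

\paragraph{Proof that (d) implies (b).} Suppose (b) fails. By Proposition \ref{prop:known}, there are sets $A_n\subseteq\X_H$ with $0<\varpi(A_n)\le1/2$ and $\Phi(A_n)\to0$. The measures $\rho_n=\varpi(\cdot\mid A_n)$ satisfy $\|\rho_nP_i-\rho_n\|\le\Phi(A_n)$. By Lemma \ref{lem:tight}, after passing to a subsequence, the law of $H\circ g_x$ under $\rho_n$ converges weakly to a probability measure $\nu$ on $\cN$.

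{\it Step 1: every point in the support of $\nu$ is a degeneration.} Let $P=P_1\cdots P_d$, so that $\rho_nP(A_n^c)\to0$. Suppose $\rho_n(C)\not\to0$ for some compact $C\subset\X_H$. Along a subsequence, there are points $x_n\to x$ in $C$ with $P(x_n,A_n^c)\to0$. Continuity in total variation gives $P(x,A_n^c)\to0$. Since $\varpi\ll P(x,\cdot)$, this contradicts $\varpi(A_n^c)\ge1/2$.

Thus $\rho_n(C)\to0$ for every such $C$. Any $F$ in the support of $\nu$ is consequently a limit of $H\circ g_{x_n}$ for points $x_n$ that leave every compact subset of $\X_H$. If a subsequence of $g_{x_n}$ converged to some $g$, then $H\circ g=F\in\cN$, and so $x_n\to go\in\X_H$ along it. This is impossible, so $F$ is a degeneration.

{\it Step 2: a symmetry of $\nu$.} For $F\in\cN$, let $K_i(F,\cdot)$ be the law of $g_y^F$ when $y\sim P_i^F(o,\cdot)$. This kernel is weakly continuous. Indeed, $P_i^F(o,\cdot)$ is continuous in $F$ in total variation, and frames are continuous.

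Let $x\sim\rho_n$ and $x'\sim P_i(x,\cdot)$, and put $(F,g)=(H\circ g_x,\,g_x^{-1}g_{x'})$. By \eqref{eq:equiv}, the conditional law of $g$ given $F$ is $K_i(F,\cdot)$. So the law of $(F,g)$ converges weakly to $\nu\otimes K_i$. Exchanging $x$ and $x'$ changes their joint law by $o(1)$ in total variation. It acts on $(F,g)$ by the continuous involution
\[
\iota(F,g)=(F\circ g,\,g^{-1}).
\]
Hence $\nu\otimes K_i$ is $\iota$-invariant for each $i$.

{\it Step 3: reduction to one orbit.} The orbits $\{F\circ g:g\in G\}$ are semialgebraic. Two distinct orbits cannot have the same closure, since each would then have smaller dimension than the other. Fix a countable base of open sets of $\cP$, and let $\chi(F)\in\{0,1\}^{\mathbb N}$ record which of them meet the orbit of $F$. Then $\chi$ is Borel, and its fibers are exactly the orbits.

The map $(F,g)\mapsto\chi(F)$ is $\iota$-invariant. So almost every conditional law of $\nu$ given $\chi$ has the property in Step 2 for all $i$, and is carried by the support of $\nu$. Replace $\nu$ by one such conditional law. It is carried by the orbit $O$ of a single degeneration $F_*$.

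{\it Step 4: $F_*$ is proper modulo $\Gamma=\Gamma_{F_*}$.} Frames now refer to $F_*$. Let $S$ be a section for $\Gamma$. The Borel map $u\mapsto F_*\circ g_u$ is a bijection from $S$ onto $O\cap\cN$. It is onto because $F_*\circ g\in\cN$ forces $g=g_{go}$. It is one-to-one because $F_*\circ g_u=F_*\circ g_v$ implies that $g_vg_u^{-1}$ belongs to $\Gamma$ and sends $u$ to $v$. Its inverse is therefore Borel. For $F\in O\cap\cN$, let $s(F)$ be the frame at the corresponding point of $S$.

Let $m$ be the image of $d\gamma\otimes\nu$ under $(\gamma,F)\mapsto x=\gamma s(F)o$, where $d\gamma$ is right Haar measure. The frame at $x$ is $\gamma s(F)$. An update of component $i$ leads to a point $x'$ with frame
\[
\gamma s(F)g=\gamma\,c(F,g)\,s(F\circ g),\qquad c(F,g)=s(F)\,g\,s(F\circ g)^{-1}\in\Gamma,
\]
where $g\sim K_i(F,\cdot)$. Since $c\circ\iota=c^{-1}$, the map
\[
(\gamma,F,g)\mapsto\big(\gamma\,c(F,g),\,\iota(F,g)\big)
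\]
exchanges $x$ and $x'$. It preserves $d\gamma\otimes\nu\otimes K_i$, by Step 2 and right invariance. So every $P_i^{F_*}$ is reversible with respect to the nonzero $\sigma$-finite measure $m$.

In particular, $m$ is invariant under a sweep, so it has a density $h$ with respect to $m_{F_*}$. Reversibility with respect to both measures gives $h(x)=h(x')$ for almost every pair $x,x'$ that differ only in component $i$. This holds for each $i$, so $h$ is constant almost everywhere. Thus $m_{F_*}$ is a multiple of $m$, which means that $F_*$ is proper modulo $\Gamma_{F_*}$. Hence (d) fails.

\subsection{Proof of Theorem \ref{thm:dec}}\label{sec:decproof}

Admissibility is a first-order condition. Since the shapes are rational, $\mu$ has an effective Lebesgue density. Lemma \ref{lem:int} therefore decides Assumption $\mathcal C$.

Realize $G$ as a matrix group. An admissible $F$ is a degeneration exactly when, for every $\eps>0$, some $g\in G$ satisfies $\|H\circ g-F\|<\eps$ and $\|g\|+\|g^{-1}\|>1/\eps$. So the set of degenerations is effective. By Theorem \ref{thm:main} and Tarski's theorem, it remains to show that the admissible $F$ that are proper modulo $\Gamma_F$ form an effective set.

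We work uniformly in the real parameter $F$. The group $\Gamma_F$ is effective, and we can choose an effective section $S_F$. Decompose both into cells, treating the finitely many resulting cells in the parameter space separately. Each cell of $\Gamma_F$ or $S_F$ is the graph of a function on an open subset of a coordinate subspace, and we use these subsets as coordinates. Only cells of top dimension matter, since the others contribute null sets. Write $du$ for Lebesgue measure in the coordinates on $S_F$, or counting measure in dimension zero.

Right Haar measure $d\gamma$ on $\Gamma_F$ is the Riemannian volume induced by the right-invariant metric $\|(dg)g^{-1}\|$. In coordinates it has an effective density that is positive almost everywhere. The map $(\gamma,u)\mapsto\gamma u$ is a semialgebraic bijection. Off a set of lower dimension, it is $C^1$ with nonzero Jacobian. Derivatives are first-order definable, so a change of variables gives
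\[
m_F=w(\gamma,u)\,e^{-F(\gamma u)}\,d\gamma\,du
\]
with $w$ effective and positive almost everywhere. Also $F(\gamma u)=F(u)+c(\gamma)$, where $c(\gamma)=F(\gamma o)$ is a continuous semialgebraic homomorphism from $\Gamma_F$ to $\R$.

The potential $F$ is proper modulo $\Gamma_F$ exactly when this density agrees almost everywhere with an integrable function of $u$ alone. In that case both $c$ and $e^c$ are semialgebraic on some nonempty open subset of $\Gamma_F$. The exponential function is not semialgebraic on any interval, so $c$ is locally constant there. Hence $c$ vanishes on the identity component. Since $\Gamma_F$ has finitely many components, $c\equiv0$.

Thus $F$ is proper modulo $\Gamma_F$ if and only if the following hold:
\begin{enumerate}
\item[(1)] $c\equiv0$;
\item[(2)] $w(\gamma,u)=w(\gamma',u)$ for all $(\gamma,\gamma',u)$ outside a set with empty interior;
\item[(3)] $\int\bar w(u)e^{-F(u)}\,du<\infty$.
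\end{enumerate}
Here $\bar w(u)$ is the value taken by $w(\cdot,u)$ outside a set with empty interior, or zero if there is no such value. Conditions (1) and (2) are first-order. The function $\bar w$ is effective, so (3) is effective by Lemma \ref{lem:int}. This proves the theorem.

For later use, note that (1), (3) and the last assertion of Lemma \ref{lem:int} show that any such $F$ is bounded below almost everywhere. By continuity it is bounded below on $\X$.

\subsection{Proof of Theorem \ref{thm:undec}}

A Turing machine is {\it mortal} if it halts from every state and every doubly infinite tape. By compactness, its running time is then bounded. Kari and Ollinger (2008) proved that mortality is undecidable for reversible machines, that is, machines whose transition map is injective.

Following Moore (1990), encode the two halves of the tape as the digits of two coordinates. Use one square for each state, and rescale the squares to lie side by side in $Q=(0,1)^2$. A reversible machine becomes an injective, area-preserving map $\tau:U\to Q$. Here $U$ is a finite union of disjoint open rational rectangles, and $\tau$ is affine with rational coefficients on each. The machine is mortal exactly when some iterate $\tau^N$ has empty domain.

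Let $Q_0=Q\setminus U$, and use the supremum norm on $Q$. For $x=(s,u)$ and $y=(t,v)$ in $(0,1)\times Q$, take the unnormalized density
\[
1\{u,v\in Q_0\}+s^{-4}1\{|s-t|<s^2/2\}\Big(1\{|u-v|<s\}+1\{u\in U,\ |\tau u-v|<s\}\Big).
\]
Each of the three terms has a bounded integral over $y$ for fixed $x$, and over $x$ for fixed $y$. For the second term, these integrals are also bounded away from zero. So the target is proper, and both marginal densities lie between positive constants. The second term makes the transition density of the $x$-chain positive near the diagonal. The space is connected, so the samplers are irreducible and aperiodic. We show that they are geometrically ergodic exactly when the machine is mortal. Below, $c$ and $C$ denote positive constants that depend only on $\tau$.

{\it Suppose $\tau^N$ has empty domain.} Start at $(s,u)$ and update $y$ and then $x$, reaching $(s',u')$. Let $z=u$, or let $z=\tau u$ if $u\in U$. With probability at least $c$, we have $s/2<t<s$ and $|v-z|<s/8$. The second term of the density then gives
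\begin{equation}\label{eq:follow}
\Pr\big(s/4<s'<s,\ u'\in B\big)\ge c\,s^{-2}\operatorname{area}(B)
\end{equation}
for every measurable $B\subseteq Q$ within distance $s/8$ of $z$.

There is a point $w$ within $s/16$ of $u$ whose orbit $w,\tau w,\dots,\tau^mw\in Q_0$, with $m<N$, stays more than $\eta s$ from the edges of $Q$ and of the rectangles. Here $\eta>0$ depends only on $\tau$. Indeed, the points that fail this test lie within $C\eta s$ of finitely many fixed lines, and these strips cannot cover the neighborhood when $\eta$ is small.

Decrease $\eta$ so that $(1+\ell)\eta<4^{-N}/16$, where $\ell$ bounds the Lipschitz constants of the affine pieces. Applying \eqref{eq:follow} repeatedly, the chain visits the $\eta s$-neighborhoods of $w,\tau w,\dots,\tau^mw$ in turn with probability at least $c$. It is then in $(0,1)\times Q_0$. From that set, the first term of the density shows that the next $x$ dominates a fixed multiple of the uniform distribution on the same set. So the $x$-chain satisfies Doeblin's condition in $N+1$ steps. It follows that every scan is uniformly ergodic.

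{\it Suppose every iterate of $\tau$ has nonempty domain.} Given $N$, choose a small open rectangle $W$ such that $\tau^k$ is affine on $W$ and $\tau^kW\subseteq U$ for $0\le k\le N$. Let $E=\bigcup_{k<N}\tau^kW$. The areas of $\tau^kW\setminus\bigcup_{l<k}\tau^lW$ are nonincreasing in $k$. Hence $\operatorname{area}(\tau E\setminus E)\le\operatorname{area}(E)/N$. Since $\tau$ is injective and preserves area,
\[
\operatorname{area}(E\,\triangle\,\tau^{-1}E)\le2\operatorname{area}(E)/N.
\]
Put $A=\{s<\eps,\ u\in E\}$ and $A'=\{t<\eps,\ v\in E\}$. Then $c\,\eps\operatorname{area}(E)\le\varpi(A)\le C\eps$. The set $A$ depends only on $x$, and $A'$ only on $y$. So
\[
\partial(A)=E\operatorname{Var}(1_A\mid y)\le\varpi(A\,\triangle\,A')\le C\eps\operatorname{area}(E)/N+O(\eps^2),
\]
where the implied constant depends on $E$. For the last inequality, note that the first term of the density gives no mass to $A\cup A'$. The other terms contribute only if $u\in E\,\triangle\,\tau^{-1}E$, or $s$ is within $O(\eps^2)$ of $\eps$, or $v$ is within $O(\eps)$ of the boundary of $E$.

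Letting $\eps\to0$ and then $N\to\infty$, Lemma \ref{lem:neck} shows that no scan is geometrically ergodic. An algorithm for geometric ergodicity would therefore decide mortality.

\subsection{Proof of Proposition \ref{prop:bilinear}}

By Theorem 4.1 of Mak and Hobert (2026), it suffices to prove a spectral gap for the single-site GS, which satisfies Assumption $\mathcal C$. Suppose a degeneration $F$ is proper modulo $\Gamma_F$. By Section \ref{sec:decproof}, $F$ is bounded below. Minimizing $F$ over coordinate $i$ lowers it by $(\partial_iF)^2/(2J_i^F)$. So this quantity tends to zero, for every $i$, along a minimizing sequence in $\X_F$.

The quantity is continuous and is unchanged by the changes of units in $G$. By Lemma \ref{lem:escape}, there are points $z_n$ with $|z_n|\to\infty$ at which $(\partial_iH)^2/J_i^H\to0$ for every $i$. Since $J_i^H(z)\le C(1+|z|^2)$, we obtain $|\nabla H(z_n)|=o(|z_n|)$.

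Let $z(s)$ be a semialgebraic choice of a minimizer of $|\nabla H|$ on the sphere $|z|=s$. The semialgebraic function $|\nabla H(z(s))|/s$ tends to zero along a sequence, and hence as $s\to\infty$. The Puiseux expansion of $z(s)$ shows that $z'(s)$ is bounded for large $s$. Integrating gives $H(z(s))=o(s^2)$, which contradicts $H(z)\ge|z|^2/2$. So condition (d) of Theorem \ref{thm:main} holds.

\subsection{Proof of Proposition \ref{prop:glm}}

We use the following fact. If linear maps $D_j$ on a vector space have trivial common kernel, and $a_j>\rank(D_j)/2$, then
\begin{equation}\label{eq:polyt}
\int\prod_j(1+|D_jz|^2)^{-a_j}\,dz<\infty .
\end{equation}
To see this, choose a basis of linear forms among the rows of the $D_j$. Say that $r_j\le\rank(D_j)$ of them come from $D_j$. The $j$th factor is at most the product of $(1+\ell(z)^2)^{-a_j/r_j}$ over those forms $\ell$, and $a_j/r_j>1/2$. Integrating $\lambda$ out of \eqref{eq:glm} leaves a multiple of $e^{-q_0}\prod_jq_j^{-a_j}$. So \eqref{eq:polyt} proves propriety.

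{\it Necessity.} Let $T$ be maximal such that $N=N_T$ does not split, and put $N^\circ=\bigoplus_i(N\cap E_i)$. A change of basis within a block does not affect the sampler, so assume $N^\circ$ is a coordinate subspace. Write $\xi=\xi'+w$, with $w\in N^\circ$ and $\xi'$ in the complementary coordinate subspace $E'$. Fix $v\in N\setminus N^\circ$.

Substitute $\xi'+R(v+w)$ for $\xi$, and $\lambda_j/R^2$ for $\lambda_j$ when $j\notin T$. As $R\to\infty$, the potential converges to
\[
F=q_0(\xi')+\sum_{j\in T}\lambda_jq_j(\xi')+\frac12\sum_{j\notin T}\lambda_j|D_j(v+w)|^2,
\]
where the sums are over $j\ge1$. For $j\notin T$, maximality gives $N_{T\cup\{j\}}\subseteq N^\circ$. So the affine map $w\mapsto D_j(v+w)$ never vanishes, and $|D_j(v+w)|^2\ge\eps(1+|D_jw|^2)$ for some $\eps>0$. The block Hessians of $F$ are positive definite, because $N\cap E'\cap E_i=\{0\}$ and the $D_j$ have trivial common kernel. Thus $F$ is admissible.

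The potential $F$ is invariant under translations of $\xi'$ by $N\cap E'$. Integrate out $\lambda$, and apply \eqref{eq:polyt} on $E'/(N\cap E')$ and on $N^\circ$. This shows that $F$ is proper modulo these translations, so it is a trap.

{\it Sufficiency.} Put $Q_j=D_j^TD_j$ and $Q(\lambda)=Q_0+\sum_j\lambda_jQ_j$. Let $\Delta$ take a matrix to its block diagonal part. If $N_T$ splits, then $Q_0+\sum_{j\in T}Q_j$ and its block diagonal part have the same kernel. So the former dominates a positive multiple of the latter. For $\lambda\in[0,1]^k$, the matrix $Q(\lambda)$ is a convex combination of these finitely many matrices. After rescaling, it follows that on any bounded set of $\lambda$,
\begin{equation}\label{eq:dom}
Q(\lambda)\succeq\eps\,\Delta Q(\lambda)\qquad\text{for some }\eps>0 .
\end{equation}

Suppose that a degeneration $F=\lim H\circ g_n$ is proper modulo $\Gamma_F$, and let $g_n$ multiply $\lambda_j$ by $t_{nj}$. The coefficient of $\lambda_j$ in $H\circ g_n$ converges and is at least $t_{nj}b_j$. So the $t_{nj}$ are bounded. Inequality \eqref{eq:dom} is preserved by block diagonal changes of variables and by limits. The block Hessians of $F$ are affine in $\lambda$ and positive definite for almost every $\lambda$, hence for every $\lambda\in(0,\infty)^k$. Therefore, under $F$, the whole vector $\xi$ has a nondegenerate Normal distribution given any $\lambda$.

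A lower triangular affine map with positive diagonal is determined, continuously, by a nondegenerate Normal distribution and its image. This has two consequences. First, $(t_{n1},\dots,t_{nk})$ has no limit point in $(0,\infty)^k$, since otherwise $g_n$ would have one in $G$. So, along a subsequence, $t_{nj}\to0$ for some $j$. Second, projection onto the $\lambda$ factors identifies $\Gamma_F$ with a closed subgroup $\Gamma'$ of $(0,\infty)^k$. In particular, $\Gamma_F$ is abelian, so its right Haar measure is left invariant and $m_F$ is $\Gamma_F$-invariant.

Let $\varphi_F(\lambda)=\prod_l\lambda_l^{a_l}\int e^{-F}d\xi$ be the marginal density of $\lambda$ with respect to Haar measure on $(0,\infty)^k$. We have shown that $\varphi_F$ is $\Gamma'$-invariant. It is integrable on $(0,\infty)^k/\Gamma'$, because $F$ is proper modulo $\Gamma_F$.

For the original model, let $\hat\xi(\lambda)$ be the conditional mean of $\xi$. Then
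\[
\lambda_j\partial_j\log\varphi_H(\lambda)=a_j-\tfrac12\lambda_j\tr\big(Q_jQ(\lambda)^{-1}\big)-\lambda_jq_j\big(\hat\xi(\lambda)\big).
\]
We have $\lambda_j\tr(Q_jQ(\lambda)^{-1})\le\rank(D_j)$. Also, $\hat\xi(\lambda)$ is bounded uniformly in $\lambda$. Indeed, by Cramer's rule and the Cauchy--Binet formula, a weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems.

Evaluate the display at $(t_{n1}\lambda_1,\dots,t_{nk}\lambda_k)$ and let $n\to\infty$. This gives
\[
\lambda_j\partial_j\log\varphi_F(\lambda)\ge\alpha:=a_j-\rank(D_j)/2>0\qquad\text{for all }\lambda.
\]
So doubling $\lambda_j$ multiplies $\varphi_F$ by at least $2^\alpha$. But this operation preserves Haar measure on $(0,\infty)^k/\Gamma'$, where $\varphi_F$ has a finite positive integral. This contradiction proves condition (d) of Theorem \ref{thm:main}.

\section*{References}
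{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D. and Lyons, R. (2007). Processes on unimodular random networks. {\it Electron. J. Probab.} 12.

Basu, S., Pollack, R. and Roy, M.-F. (2006). {\it Algorithms in Real Algebraic Geometry}, 2nd ed. Springer.

Blondel, V. D., Bournez, O., Koiran, P., Papadimitriou, C. H. and Tsitsiklis, J. N. (2001). Deciding stability and mortality of piecewise affine dynamical systems. {\it Theoret. Comput. Sci.} 255.

Chlebicka, I., {\L}atuszy\'nski, K. and Miasojedow, B. (2025). Solidarity of Gibbs samplers: the spectral gap. {\it Ann. Appl. Probab.} 35. arXiv:2304.02109.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. {\it Illinois J. Math.} 44.

de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.

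Gamarnik, D. (2002). On deciding stability of constrained homogeneous random walks and queueing systems. {\it Math. Oper. Res.} 27.

Hamura, Y. (2025). Geometric ergodicity of Gibbs algorithms for a normal model with a global-local shrinkage prior. arXiv:2503.00538.

Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. {\it J. Amer. Statist. Assoc.} 91.

Hobert, J. P. and Geyer, C. J. (1998). Geometric ergodicity of Gibbs and block Gibbs samplers for a hierarchical random effects model. {\it J. Multivariate Anal.} 67.

Johnson, A. A. and Burbank, O. (2012). Geometric ergodicity \& scanning strategies for two-component Gibbs samplers. arXiv:1209.6283.

Johnson, A. A. and Jones, G. L. (2010). Gibbs sampling for a Bayesian hierarchical general linear model. {\it Electron. J. Stat.} 4.

Jones, G. L. (2004). On the Markov chain central limit theorem. {\it Probab. Surv.} 1.

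Kari, J. and Ollinger, N. (2008). Periodicity and immortality in reversible computing. In {\it Mathematical Foundations of Computer Science 2008}, LNCS 5162. Springer.

Kontoyiannis, I. and Meyn, S. P. (2012). Geometric ergodicity and the spectral gap of non-reversible Markov chains. {\it Probab. Theory Related Fields} 154.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. {\it Trans. Amer. Math. Soc.} 309.

Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation. {\it J. Amer. Statist. Assoc.} 94.

Mak, X. and Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.

Moore, C. (1990). Unpredictability and undecidability in dynamical systems. {\it Phys. Rev. Lett.} 64.

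Papaspiliopoulos, O. and Roberts, G. O. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. {\it Ann. Statist.} 36.

Qin, Q. and Jones, G. L. (2022). Convergence rates of two-component MCMC samplers. {\it Bernoulli} 28.

Rabinovich, V., Roch, S. and Silbermann, B. (2004). {\it Limit Operators and Their Applications in Operator Theory}. Birkh\"auser.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. {\it Electron. Commun. Probab.} 2.

Rom\'an, J. C. and Hobert, J. P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. {\it Ann. Statist.} 40.

Soardi, P. M. and Woess, W. (1990). Amenability, unimodularity, and the spectral radius of random walks on infinite graphs. {\it Math. Z.} 205.

Tan, A., Jones, G. L. and Hobert, J. P. (2013). On the geometric ergodicity of two-variable Gibbs samplers. {\it IMS Collections} 10. arXiv:1206.4770.

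van den Dries, L. (1998). {\it Tame Topology and O-minimal Structures}. Cambridge University Press.
\par}

\end{document}
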